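# Learning Polytopes with Queries but an Uncertain Boundary: A Logarithmic Margin Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of intersections of halfspaces with membership queries, when the teacher is unreliable within distance 1 of the boundary and the random examples keep a margin $\Gamma$ from it. Sloan and Turán asked whether Baum's query algorithm can be made to survive "I don't know" answers. We determine the margin at which efficient learning becomes possible.

Let $S$ bound the dimension, the number of halfspaces, and the integers involved. If $\Gamma=\Omega(\log S)$, there is a polynomial-time learner, even when the teacher lies near the boundary. Otherwise there is none, assuming one-way functions and the exponential hardness of continuous LWE. The lower bound allows arbitrary hypotheses, and it holds for teachers who never lie and whose band of ignorance has a width known to within one percent. Assuming only one-way functions, we also show that at any constant margin, learning from such teachers is equivalent to learning with no queries.

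## 1 Introduction

Intersections of halfspaces, which we call polytopes, are a standard example of the power of membership queries. Baum [4] learned them with queries under a restriction on the distribution, and Kwek and Pitt [13] did so in polynomial time under every distribution. Without queries the problem is cryptographically hard [12, 21], and the recent algorithm of Patel and Vempala [15] for polytopes with a margin takes time $2^{\tilde O(\sqrt n)}$.

These query algorithms locate points on the boundary very precisely. Lang and Baum [14] found that human teachers cannot classify such points. This experiment led Sloan and Turán [19] to study worst-case "I don't know" answers, and to ask whether Baum's algorithm could tolerate them.

Later work took two directions. One lets the running time grow with the total number of faulty answers [3]. There Bisht, Bshouty and Khoury [5] showed that faults do not affect polynomial exact learnability for classes closed under projection. The other, due to Blum, Chalasani, Goldman and Slonim [6], suits a continuous domain: the teacher may fail anywhere in a band around the boundary, and the random examples avoid the band. Blum et al. learned intersections of two halfspaces in this model. Theirs is the closest earlier work.

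We consider any number of halfspaces, and ask how far from the band the examples must lie. Under the assumptions in the abstract, the answer is $\Theta(\log S)$ times its width.

The logarithm has a simple explanation. If several points violate the same inequality, so does their average, and the teacher can confirm this up to an additive constant. A learner can therefore merge negative examples a few at a time. After $O(\log S)$ rounds it has a large set that can be used for linear programming, and it has spent a constant amount of margin per round.

Our main work is to show that this loss cannot be avoided. We construct a polytope in which the depth of a mixture of examples is essentially determined by their labels and by the logarithm of their number. The answers to such queries can then be predicted from the training sample.

The learner may also query points that are not mixtures of examples. On the Boolean cube, Angluin and Kharitonov [2] disposed of all new queries by signing the examples, and we borrow this idea. It cannot suffice here, since exact real-valued queries do help. We need a way of checking signatures on fractional points, and an error of the teacher that is just large enough to hide the outcome of the check.

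Section 2 contains definitions. Section 3 gives a subroutine that decomposes a fractional point into signed examples. Section 4 presents the algorithm, the simulation of the teacher, and the resulting threshold (Corollary 4). Section 5 compares the model with related ones.

## 2 Definitions

An *instance of size $S$* consists of a polytope $K\subseteq\mathbb R^n$ and a distribution $D$. Here $n\le S$, and $K$ is an intersection of at most $S$ closed halfspaces whose coefficients are integers of absolute value at most $S$. The polytope need not be bounded. The distribution is supported on integer points of $[-S,S]^n$. Examples are labeled 1 in $K$ and 0 outside it.

The instance has *margin* $\Gamma$ if every point in the support of $D$ is at Euclidean distance more than $\Gamma$ from the boundary of $K$. We let $\Gamma=\Gamma(S)\ge1$ be a nondecreasing function.

A *teacher* is a function from $\mathbb R^n$ to $\{0,1,\perp\}$, fixed in advance, where $\perp$ means "I don't know." The learner may query it at any rational point. We use two kinds.

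- An *unreliable* teacher is correct at distance more than 1 from the boundary, and arbitrary elsewhere.
- A *cautious* teacher is an unreliable teacher that never gives a wrong label, and answers $\perp$ at every point within distance $0.99$ of the boundary.

Given $S,\varepsilon,\delta$, a learner must output, with probability $1-\delta$, a circuit with error at most $\varepsilon$ under $D$. It must do so for every instance and every teacher of the stated kind. *Polynomial* learning means time polynomial in $S,1/\varepsilon,1/\delta$. We assume throughout that $S$ is large, since instances of bounded size can be learned by memorization.

The *advantage* of a Boolean function $f$ on a pair of distributions $(D_0,D_1)$ is $\mathbb E_{D_1}f-\mathbb E_{D_0}f$.

**Lemma 1** *Let $D_0,D_1$ denote $D$ conditioned on the label. Suppose that, on every instance of size $S$ and a given margin, an algorithm with samples from $D_0,D_1$ (and the teacher, if any) finds a circuit of advantage at least $a=1/\mathrm{poly}(S)$ with probability at least $1/2$. Then these instances can be learned with polynomial overhead.*

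**Proof** If the probability of label 1 differs from $1/2$ by more than $a/4$, a constant has error below $1/2-a/4$. Otherwise $D_0,D_1$ are easy to sample, and the circuit has error at most $1/2-a/4$. Repetition and testing give a weak learner. Boosting [17] converts this into a learner, and uses only distributions supported inside the support of $D$. □

All hardness assumptions are against circuits and for all large input lengths. If one-way functions exist, there is a stateless signature scheme with deterministic verification that is secure against chosen-message attack [16, 9]. This means that a polynomial-size circuit with access to a signer has negligible probability of signing a message it did not submit.

In *continuous LWE* [8], the secret is a uniformly random unit vector $w\in\mathbb R^\lambda$. A sample is a pair $(y,z)$ with

$$y\sim N(0,I/2\pi),\qquad z=2\sqrt\lambda\,\langle w,y\rangle+\zeta \bmod 1,\qquad \zeta\sim N(0,\lambda^{-4}/2\pi).$$

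In a *null* sample, $z$ is uniform in $[0,1)$ and independent of $y$. Samples are read to polynomially many bits. We say that CLWE is *exponentially hard* if, for some $a>0$, circuits of size $2^{a\lambda}$ cannot distinguish the two sources with advantage $1/4$. For these parameters, Bruna, Regev, Song and Tang [8] give a quantum reduction from approximating worst-case lattice problems within polynomial factors. Tiegel [21] uses the exponential hardness of those problems for lower bounds without queries.

Finally, $\|g\|_1$ is the sum of the absolute values of the coefficients of an affine function $g$, including the constant term.

## 3 A key subroutine for simulating the teacher: unmixing a query

We encode the satisfying assignments of a formula as points of $\mathbb R^N$, and define the *width* of a fractional point. Algorithm UNMIX writes any locally consistent point of small width, approximately, as a mixture of a few satisfying assignments. The encoding combines a Sherali–Adams relaxation [18] with fingerprints in the style of Karp and Rabin [11]. Passing from local distributions to global assignments is also a theme of no-signaling proofs [10].

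Fix a 3-CNF formula $\Phi$ with at most $L$ clauses on the bits $z_1,\dots,z_L$, where $L\ge256$. Its satisfying assignments are called *records*. Let $P$ be the least power of two with $P\ge L^9$, and let $\mathbb F$ be the field with $P$ elements. For $y\in\{0,1\}^t$ and $\alpha\in\mathbb F$, write $y(\alpha)=\sum_{i\le t}y_i\alpha^i$. For a set $Z$ of strings, write $Z(\alpha)=\{y(\alpha):y\in Z\}$.

The *variables* are the bits $z_i$ and the field elements $h_{t,\alpha}$, for $1\le t\le L$ and $\alpha\in\mathbb F$. The *rules* are the clauses of $\Phi$ and the recurrences

$$h_{t,\alpha}=h_{t-1,\alpha}+z_t\alpha^t\qquad(h_{0,\alpha}=0).$$

Each record extends uniquely to an assignment that obeys all the rules.

Write field elements as bit strings. The space $\mathbb R^N$ has one coordinate $x_W$ for every nonempty set $W$ of bits that touches at most six variables. Thus $N=L^{O(1)}$. If a real function $\varphi$ depends on at most six variables and has Fourier coefficients $\hat\varphi$, put

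$$x[\varphi]=\hat\varphi(\emptyset)+\sum_W\hat\varphi(W)\,x_W .$$

This is affine in $x$ and linear in $\varphi$. We identify events with their indicator functions. The *encoding* $\mathrm{enc}(z)\in\{\pm1\}^N$ of a record lists the parities of its extension, so $\mathrm{enc}(z)[\varphi]$ is the value of $\varphi$ on that extension.

Let $Q$ be the set of $x$ with $x[V=\sigma]\ge0$ for every set $V$ of at most six variables and every assignment $\sigma$ to $V$. For $x\in Q$, the operator $x[\cdot]$ is a true expectation on any six variables. The origin lies in $Q$ and gives the uniform distribution.

For $x\in Q$ and $0<\theta\le1$, define

$$w_{t,\alpha}=\sum_{v\in\mathbb F}\min\Bigl(1,\frac{x[h_{t,\alpha}=v]}{\theta}\Bigr),\qquad 
w_\theta(x)=\sum_{t=1}^L\frac{\omega_t}{P}\sum_{\alpha\in\mathbb F}w_{t,\alpha},$$

where $\omega_t=1/(2L)$ for $t<L$ and $\omega_L=1/2+1/(2L)$. The *width* $w_\theta(x)$ is an average count of the values that a fingerprint takes, at resolution $\theta$. An encoded record has width 1.

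Algorithm UNMIX, in Figure 1, grows a list of prefixes one bit at a time. It discards evaluation points at which two candidates collide, and then discards candidates that few evaluation points support.

> **UNMIX**$(x,\theta,M)$
>
> 1. Set $Z_0=\{\text{empty string}\}$ and $A_0=\mathbb F$.
> 2. For $t=1,\dots,L$:
>    - let $Y_t=Z_{t-1}\times\{0,1\}$;
>    - let $A_t$ consist of the $\alpha\in A_{t-1}$ for which $y\mapsto y(\alpha)$ is injective on $Y_t$;
>    - let $Z_t$ consist of the $y\in Y_t$ such that $x[h_{t,\beta}=y(\beta)]\ge\theta$ for more than $|A_t|/(L+1)$ elements $\beta\in A_t$.
> 3. Choose the first $\alpha\in A_L$ with $w_{L,\alpha}\le12M$ and $\sum_t x[h_{t,\alpha}\notin Z_t(\alpha)]\le720L^5\theta$.
> 4. For $y\in Z_L$, set $\mu(y)=x[h_{L,\alpha}=y(\alpha)]$. Output the $y$ that satisfy $\Phi$ and have $\mu(y)\ge\theta$, with their weights $\mu(y)$.

*Figure 1: Decomposing a point of small width.*

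**Lemma 2** *Let $x\in Q$ satisfy $w_\theta(x)\le M\le L$, and suppose that every rule fails with probability at most $\theta$ under $x$. Then UNMIX outputs, in polynomial time, at most $12M$ records of total weight at most 1. For every affine function $g$ of $z_1,\dots,z_L$, the output satisfies*

$$\Bigl|x[g]-\sum_y\mu(y)g(y)\Bigr|\le L^8\theta\,\|g\|_1 .$$

**Proof** *The lists stay short.* We show by induction that $|Z_t|\le8L^3$ and $|A_t|\ge P-128tL^7\ge P/2$. We have $|Y_t|\le16L^3$, and two distinct strings agree at no more than $L$ field elements. So step $t$ removes at most $128L^7$ elements from $A_{t-1}$.

By injectivity, each $\beta\in A_t$ gives probability at least $\theta$ to at most $w_{t,\beta}$ strings of $Y_t$. Since $\sum_\beta w_{t,\beta}\le2LMP$, we get

$$|Z_t|\le (L+1)\cdot 2LMP/|A_t|\le8L^3 .$$

*Little probability is lost.* Define

$$\eta_t=P^{-2}\sum_{\alpha,\beta\in A_t}x\bigl[\text{no }y\in Z_t\text{ has }h_{t,\alpha}=y(\alpha)\text{ and }h_{t,\beta}=y(\beta)\bigr],$$

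and define $\eta_t'$ in the same way with $Y_t$ in place of $Z_t$. Then $\eta_0=0$. If a string explains both fingerprints at time $t-1$ and both recurrences hold, its extension by $z_t$ explains them at time $t$. This statement involves at most five variables, so $\eta_t'\le\eta_{t-1}+2\theta$.

For $y\in Y_t$, put

$$a(y)=P^{-2}\sum_{\alpha,\beta\in A_t}x[h_{t,\alpha}=y(\alpha)],\qquad
c(y)=P^{-2}\sum_{\alpha,\beta\in A_t}x[h_{t,\alpha}=y(\alpha),\ h_{t,\beta}=y(\beta)].$$

Clearly $c(y)\le a(y)$. The events for different $y$ are disjoint, so

$$\sum_{y\in Y_t}\bigl(a(y)-c(y)\bigr)\le\eta_t',\qquad \eta_t=\eta_t'+\sum_{y\in Y_t\setminus Z_t}c(y).$$

For a discarded $y$, split the sum defining $c(y)$ according to whether $x[h_{t,\beta}=y(\beta)]<\theta$. This gives $c(y)\le\theta+a(y)/(L+1)$, and hence $c(y)\le2\theta+(a(y)-c(y))/L$. Therefore

$$\eta_t\le(1+1/L)\,\eta_t'+32L^3\theta\le(1+1/L)\,\eta_{t-1}+33L^3\theta .$$

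It follows that $\eta_t\le60L^4\theta$ for all $t\le L$.

*Step 3 succeeds.* Since $|A_L|\ge P/2$, the average of $\sum_t x[h_{t,\alpha}\notin Z_t(\alpha)]$ over $\alpha\in A_L$ is at most $4\sum_t\eta_t\le240L^5\theta$. The average of $w_{L,\alpha}$ is at most $4M$. By Markov's inequality, some $\alpha$ is within three times both bounds.

*The last fingerprint determines the bits.* Fix a set $I$ of at most three positions. Let $E_t$ be the event that some $y\in Z_t$ has $h_{t,\alpha}=y(\alpha)$ and $z_i=y_i$ for all $i\in I$ with $i\le t$.

Suppose that $E_{t-1}$ holds with witness $y$, that the recurrence for $h_{t,\alpha}$ holds, and that $h_{t,\alpha}\in Z_t(\alpha)$. Injectivity on $Y_t$ forces the extension $yz_t$ to lie in $Z_t$, so $E_t$ holds. This argument involves at most six variables. Summing over $t$ gives $x[\neg E_L]\le\Delta$, where $\Delta=721L^5\theta$. Consequently, every $[0,1]$-valued function $\varphi$ of at most three bits satisfies

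$$\Bigl|x[\varphi]-\sum_{y\in Z_L}\mu(y)\varphi(y)\Bigr|\le\Delta. \tag{1}$$

Applying (1) to the clauses shows that the strings violating $\Phi$ have total weight at most $L(\theta+\Delta)$. The strings of weight below $\theta$ have total weight at most $\theta w_{L,\alpha}\le12M\theta$, and at most $12M$ strings have weight $\theta$ or more. After step 4, then, (1) holds with error

$$\Delta+L(\theta+\Delta)+12M\theta\le L^8\theta .$$

Apply this to the constant 1 and to each bit. The total weight is at most 1 by injectivity. □

## 4 Results for polytopes

### 4.1 A logarithmic margin is sufficient

We start with the algorithm, which shows what the lower bound must defeat. Its use of the pigeonhole principle resembles the sieves of Blum, Kalai and Wasserman [7] and of Ajtai, Kumar and Sivakumar [1].

**Theorem 1** *For every integer $2\le c\le S$, polytopes with margin $42\log_cS+8$ can be learned from unreliable teachers in time $S^{O(c)}\,\mathrm{poly}(1/\varepsilon,1/\delta)$.*

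**Proof** Write $K=\{x:a_i(x)\le0\text{ for all }i\}$, where $a_i$ is affine with unit gradient $g_i$. Every positive example has $a_i\le-\Gamma$ for all $i$. The teacher answers 0 whenever some $a_i>1$, and an answer of 0 implies that some $a_i\ge-1$.

Draw $S^7$ vectors from $N(0,I/\ln S)$. The inner product of one of them with a fixed $g_i$ exceeds 3 with probability at least $S^{-5}$, and exceeds 5 with probability at most $S^{-12}$. Round each vector to a rational one within distance $1/2$, and call the results *probes*. With probability $1-o(1)$, every $i$ has a probe $q$ with $g_i\cdot q>2$, while $g_i\cdot q\le6$ for all $i$ and all probes $q$.

Let $m=\lceil7\log_cS\rceil$. Draw $N_0=3Sc^m\ge S^8$ examples of each label, and run the procedure in Figure 2.

> **SIEVE**
>
> 1. The points of round 0 are the negative examples. Each one *owns* itself.
> 2. For $t=1,\dots,m$, repeat the following as long as possible:
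>    - find $c$ unused points of round $t-1$ and a probe $q$ such that the teacher answers 0 on their mean plus $q$;
>    - make this query a point of round $t$, let it own all the examples owned by the $c$ points, and mark those points used.
> 3. Output the examples owned by one point of round $m$.

*Figure 2: Collecting negative examples whose mean is far from the positive examples.*

Every point of every round has $a_i\ge-1$ for some $i$. Among any $cS$ unused points, some $c$ share such an $i$. Their mean plus a suitable probe has $a_i>1$, so another merge is possible. The number $N_t$ of points in round $t$ thus satisfies $N_t\ge N_{t-1}/c-S$, and $N_m\ge N_0/c^m-2S>0$.

By induction, the value of each $a_i$ at a point of round $t$ exceeds its value at the mean of the owned examples by at most $6t$. So the output is a collection $A$ of $c^m$ negative examples whose mean $\bar x$ has $a_i(\bar x)\ge-1-6m$ for some $i$. Since $\Gamma\ge6m+2$, we have $g_i\cdot(\bar x-x)\ge1$ for every positive example $x$.

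By linear programming, find $g\in[-1,1]^n$ with $g\cdot(\bar x-x)\ge1$ for all $x$ in the positive sample. Let $\tau$ be the maximum of $g\cdot x$ on that sample. On $A$, the function $g\cdot x-\tau$ has mean at least 1 and is at most $2S^2$. It is therefore positive on at least a $1/(2S^2)$ fraction of $A$.

The halfspace $g\cdot x\le\tau$ contains the whole positive sample and excludes at least a $1/(6S^3)$ fraction of the negative sample. By uniform convergence [22], with high probability the empirical and true probabilities of all halfspaces differ by $O(\sqrt{S\log N_0/N_0})=o(S^{-3})$. The halfspace thus has advantage at least $1/(12S^3)$. Exhaustive search in step 2 takes time $S^{O(c)}$, and Lemma 1 completes the proof. □

Taking $c$ to be a large constant gives polynomial time at margin $\gamma\log S$, for every fixed $\gamma>0$.

### 4.2 Doing without the teacher

Let $D_0,D_1$ be distributions on $\{0,1\}^s$. An *$(H,\kappa)$-separator* is an affine function $p$ with $\|p\|_1\le s$ such that, for each label $\chi\in\{0,1\}$,

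- $p(u)\ge\chi$ on the whole support of $D_\chi$, and
- $p(u)\le\chi+1/(2H)$ with probability at least $\kappa$ under $D_\chi$.

A separator may misclassify a $1-\kappa$ fraction of $D_0$, so its existence need not make the distributions easy to distinguish. We show that a query learner would make them so.

**Theorem 2** *Assume that one-way functions exist, and that polytopes with margin $\Gamma(S)$ are polynomially learnable from cautious teachers. Then there are constants $b,C$ and a randomized algorithm running in time $\mathrm{poly}(s)$ with the following property for all large $s$. Let $H$ be a multiple of 4000, and suppose that*

$$H\ge4000\,\Gamma(s^C),\qquad b^H\le s,\qquad \kappa^{12b^H}\ge1/s .$$

*If $(D_0,D_1)$ has an $(H,\kappa)$-separator, then given $s$, $H$ and samples from $D_0,D_1$, the algorithm outputs a circuit of advantage at least $1/(4s^3)$ with probability at least $1/2$.*

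**Proof** We construct a random convex function $F$, whose epigraph will be the target, and an estimate $G$ that can be computed from the training sample. The instance will have size $S=s^C$, where $C$ depends only on the signature scheme. Let $T=s^c$, with $c$ an integer, bound the learner's running time at this size with $\varepsilon=\delta=1/10$. Set $b=2c+16$.

Round each coefficient of the separator $p$ up to a multiple of $1/(2H(s+1))$. Now $\|p\|_1\le2s$, and still $p\ge\chi$ on the support of $D_\chi$. Call a sample $u$ from $D_\chi$ *tight* if $p(u)\le\chi+1/H$. This has probability at least $\kappa$.

**Records.** Generate signature keys with security parameter $s$. A *message* consists of $J=s^3$ blocks $u_1,\dots,u_J\in\{0,1\}^s$. Let $\Phi$ be a 3-CNF formula whose satisfying assignments consist of a message, a valid signature of it, and the wire values of the verification circuit. We use the notation of Section 3 for $\Phi$, with $s\le L=s^{O(1)}$.

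Let $p_j$ be $p$ applied to block $j$, which is an affine function of the bits of a record. Put $\chi(y)=1$ if $p_j(y)\ge1$ for all $j$, and $\chi(y)=0$ otherwise.

**Blacklists.** Let $\Lambda=\lceil\ln s\rceil$. A *blacklist of rate* $\rho\le\Lambda$ is a random set $B$ that contains each triple $(t,\alpha,v)$ independently with probability $\rho\omega_t/P\le1/2$. Its *penalty* is the affine function

$$\mathrm{pen}_B(x)=\sum_{(t,\alpha,v)\in B}x[h_{t,\alpha}=v].$$

**Lemma 3** *Fix $x\in Q$ and $0<\theta\le1$, and let $B$ have rate $\rho$.*

1. *If $\rho\,w_\theta(x)\ge b\Lambda$, then $\Pr[\mathrm{pen}_B(x)\le2\Lambda\theta]\le s^{2-b/2}$.*
2. *If $\rho\,w_\theta(x)\le\Lambda$, then $\Pr[\mathrm{pen}_B(x)\le2\Lambda\theta]\ge1/(15s^2)$.*

**Proof of Lemma 3** Since $1-e^{-r}\ge\min(1,r)/2$ for $r\ge0$, independence gives

$$\mathbb E\,e^{-\mathrm{pen}_B(x)/\theta}\le e^{-\rho w_\theta(x)/2}.$$

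Part 1 follows by Markov's inequality.

For part 2, call a triple heavy if $x[h_{t,\alpha}=v]\ge\theta$. The inclusion probabilities of the heavy triples sum to at most $\Lambda$, so none is included with probability at least $e^{-2\Lambda}$. The other triples contribute at most $\Lambda\theta$ in expectation. Independently of the heavy ones, they contribute at most $2\Lambda\theta$ with probability at least $1/2$. Finally, $e^{-2\Lambda}/2\ge1/(15s^2)$. □

**The function $F$.** Define

$$M_\ell=b^{H-\ell}\quad(0\le\ell\le H),\qquad \theta_0=\frac1{2sHL^8},\qquad \theta_\ell=\frac{\theta_0}{3sH\,2^\ell}\quad(1\le\ell\le H).$$

For each *level* $\ell=1,\dots,H$, draw $s^3$ independent blacklists of rate $\Lambda/M_\ell$. Each such $B$ and each $j\le J$ give a *hidden function*

$$a_{B,j}(x)=\ell\,\bigl(1-x[p_j]\bigr)-\frac{\mathrm{pen}_B(x)}{2\Lambda\theta_\ell}.$$

Higher levels can take larger values, but tolerate less width. On $Q$, every hidden function has absolute value at most $U=3sH+LP/\theta_H$.

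Let the *defect* $v(x)$ be the maximum of the following affine functions:

- the constant $0$;
- $x[\text{the rule fails}]$, for each rule;
- $-n_V\,x[V=\sigma]$, for each set $V$ of at most six variables and each assignment $\sigma$, where $n_V$ is the number of assignments to $V$.

Finally, put

$$F(x)=\max\Bigl(4U^2v(x),\ \max_{B,j}a_{B,j}(x)\Bigr).$$

**The estimate $G$.** Write $v=v(x)$ and $\hat x=x/(1+v)$. The point $\hat x$ mixes $x$ and the uniform distribution in the proportion $1:v$. Hence $\hat x\in Q$, and each rule fails under $\hat x$ with probability at most $2v$.

If $v>1/(2U)$ or $w_{\theta_0}(\hat x)>M_0$, put $g=0$. Otherwise $2v\le1/U\le\theta_0$ and $M_0\le L$, so Lemma 2 applies. Run UNMIX$(\hat x,\theta_0,M_0)$ and put

$$\nu=1-\sum_y\mu(y)\chi(y),\qquad \ell^*=\max\{\ell\in\{0,\dots,H\}:w_{\theta_\ell}(\hat x)\le M_\ell\},\qquad g=\ell^*\nu .$$

In either case let $G(x)=\max(4U^2v,\,g)$. The function $G$ does not depend on the blacklists. It depends on $p$ only through the labels of the records that UNMIX returns.

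**Lemma 4** *Fix $x\in\mathbb R^N$. If UNMIX is called in computing $G(x)$, assume that its records satisfy $p_j(y)\ge\chi(y)$ for every $j$, and that for some one $j$ they all satisfy $p_j(y)\le\chi(y)+1/H$. Then $|F(x)-G(x)|\le4$, except with probability at most $s^{7-b/2}$ over the blacklists.*

**Proof of Lemma 4** Every hidden function $a$ satisfies

$$|a(x)-a(\hat x)|=v\,|a(\hat x)-a(0)|\le2Uv .$$

If $v>1/(2U)$, then $a(x)\le U+2Uv\le4U^2v$, and $F(x)=G(x)$. Otherwise $|a(x)-a(\hat x)|\le1$. It then suffices to show that $\max(0,\max_{B,j}a_{B,j}(\hat x))$ is within 3 of $g$.

Suppose first that $w_{\theta_0}(\hat x)>M_0$. Lemma 3(1) applies at every level with $\theta=\theta_0$. Outside its exceptional events, the penalty term of every hidden function is at least $\theta_0/\theta_\ell\ge3sH$. The first term is at most $H(1+2s)\le3sH$. So all hidden functions are at most $0=g$.

Now suppose that UNMIX is called. Its error on each $p_j$ is at most $L^8\theta_0\cdot2s=1/H$. Thus

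$$1-\hat x[p_j]\le\nu+1/H\ \text{ for every }j,\qquad 1-\hat x[p_j]\ge\nu-2/H\ \text{ for some }j. \tag{2}$$

Note that $0\le\nu\le1$. At a level $\ell\le\ell^*+1$, penalties are nonnegative, so (2) gives

$$a_{B,j}(\hat x)\le\ell\nu+1\le g+2 .$$

At a level $\ell\ge\ell^*+2$, we have $w_{\theta_{\ell^*+1}}(\hat x)>M_{\ell^*+1}\ge bM_\ell$. Apply Lemma 3(1) with $\theta=\theta_{\ell^*+1}$. Outside its exceptional event, the penalty term is at least $2^{\ell-\ell^*-1}\ge\ell-\ell^*$. Hence

$$a_{B,j}(\hat x)\le\ell\nu+1-(\ell-\ell^*)\le g+1 .$$

For the lower bound we may assume $\ell^*\ge1$. By Lemma 3(2), except with probability $e^{-s/15}$, some blacklist of level $\ell^*$ has penalty term at most 1. For this $B$ and the special $j$ of (2), we get $a_{B,j}(\hat x)\ge g-3$.

The exceptional events have total probability at most $Hs^3\cdot s^{2-b/2}+e^{-s/15}\le s^{7-b/2}$. □

**The target and the teacher.** Since $H\le2^H\le s$, the function $F$ has $s^{O(1)}$ affine pieces. Their coefficients have magnitude and common denominator $s^{O(1)}$, with exponents independent of $b$. Let $R=s^{O(1)}$ be an integer that bounds the Lipschitz constant of $F$ for every choice of $p$ and of the blacklists. The target is

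$$K=\{(X,\xi)\in\mathbb R^N\times\mathbb R:\ 1000\,\xi\ge F(X/R)\}.$$

After clearing denominators, it has size at most $s^C$ for a suitable $C$ that depends only on the signature scheme. Its boundary is the graph of a $0.001$-Lipschitz function. So the distance $d$ from $(X,\xi)$ to the boundary satisfies

$$1000\,d\le|1000\,\xi-F(X/R)|\le1001\,d. \tag{3}$$

Let $G'$ equal $G$ wherever $|F-G|\le4$, and equal $F$ elsewhere. The teacher answers $\perp$ when $|1000\,\xi-G'(X/R)|\le996$. Otherwise it answers 1 if $1000\,\xi>G'(X/R)$, and 0 if not. By (3) and $|F-G'|\le4$, this teacher is cautious.

**The examples.** Choose a label $\chi$ uniformly, draw $J$ independent blocks from $D_\chi$, sign the message, and form the record $z$. The example is the integer point $(R\,\mathrm{enc}(z),\,H/2000)$, labeled $\chi$. Let $D'$ be this distribution. Call an example *clean* if its label is correct for $K$ and its distance from the boundary exceeds $\Gamma(S)$.

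An encoded record has defect 0. If $\chi=1$, all hidden functions are at most 0 there, so $F=0$.

If $\chi=0$, some block is tight except with probability $(1-\kappa)^J\le e^{-s^2}$. The width is $1=M_H$, so by Lemma 3(2), some blacklist of level $H$ has penalty term at most 1, except with probability $e^{-s/15}$. When both events occur, $F\ge H-2$.

By (3), the example is clean in both cases. Thus the mass of unclean examples has expectation at most $2e^{-s/15}$. Let $D$ be $D'$ conditioned on being clean. For every choice of keys and blacklists, $(K,D)$ is an instance of size $S$ and margin $\Gamma(S)$.

**The simulation.** Our algorithm knows neither $p$ nor the blacklists. It generates the keys, draws $T$ examples from $D'$, and runs the learner on them. It answers queries by the teacher's rule with $G$ in place of $G'$, taking $\chi(y)$ to be the label with which the message of $y$ was drawn. It aborts if UNMIX returns a record whose message was not drawn.

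An abort yields a forged signature. For each $s$, we can hardwire the value of $H$ and the labeled messages that make an abort most likely, and obtain a forger of polynomial size. So aborts have negligible probability, uniformly in $(D_0,D_1)$.

Call the draw *good* if, for every set of at most $12M_0$ drawn messages, there is a position $j$ at which all their blocks are tight. The draw fails to be good with probability at most

$$T^{12M_0}\bigl(1-\kappa^{12M_0}\bigr)^J\le\exp(12s\ln T-s^2)=o(1).$$

In a good draw, $\chi(y)$ is the drawn label for every record $y$ carrying a drawn message. If there is also no abort, the algorithm computes $G$ correctly, and the hypothesis of Lemma 4 holds at every query.

The entire simulated run, including its queries, is independent of the blacklists. We may therefore fix the run and apply Lemma 4 to each of its at most $T$ queries. Except with probability $Ts^{7-b/2}=1/s$, all simulated answers agree with the teacher. All $T$ examples are clean with probability $1-o(1)$.

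Couple this run with a real run that uses the same coins and obtains its examples by redrawing the unclean ones. The two runs coincide with probability $1-o(1)$. So with probability $0.9-o(1)$, the simulation returns a hypothesis with error at most $1/10$ under $D$, and at most $1/8$ under $D'$.

Signing, encoding and applying this hypothesis distinguishes $D_1^J$ from $D_0^J$ with advantage at least $3/4$. Choose a random position $j$. Fill the earlier blocks from $D_1$ and the later ones from $D_0$, and fix random coins for the signer. The result is a circuit in block $j$ whose expected advantage is at least $3/(4J)$, by telescoping. Its advantage is therefore at least $1/(2J)$ with probability at least $1/(4J)$.

Generate $J^2$ such circuits, estimate their advantages within $1/(8J)$ on fresh samples, and output the best. With probability $1-o(1)$, it has advantage at least $1/(4J)$. This proves Theorem 2. □

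### 4.3 A logarithmic margin is necessary

To let $H$ approach $\log s$, we need a hard pair of distributions with a separator for which $1-\kappa$ is a negative power of $s$. We obtain one by approximating the periodic structure of CLWE with a polynomial on the range where most samples lie. Tiegel [20] used this idea to prove hardness of agnostically learning halfspaces.

**Theorem 3** *Assume that one-way functions exist and CLWE is exponentially hard. If $\liminf_{S\to\infty}\Gamma(S)/\log S=0$, then polytopes with margin $\Gamma(S)$ are not polynomially learnable from cautious teachers.*

**Proof** Suppose they are, and take $b,C$ and the algorithm from Theorem 2. Let $s=\lceil2^{\eta\lambda}\rceil$ and $m=\lceil\sigma\lambda\rceil$. The constant $0<\eta<1/2$ will be small in terms of that algorithm's running time, and the constant $\sigma>0$ will be small in terms of $\eta$.

Put $H=4000\lceil\Gamma(s^C)\rceil$. Since $\Gamma$ is nondecreasing and consecutive values of $s^C$ have bounded ratio, $H=o(\lambda)$ along an infinite sequence of values of $\lambda$. We work along this sequence.

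Given a CLWE sample $(y,z)$ and a label $\chi$, let

$$z'=(z-\chi/2)\bmod1,\qquad v=(y,z')/\sqrt\lambda,\qquad \tau=2\sqrt\lambda\,\langle w,y\rangle-z' .$$

Then $\tau=\langle w',v\rangle$ for a fixed vector $w'$ of length at most $3\lambda$, and $\tau\equiv\chi/2-\zeta\pmod1$. Call the sample *regular* if $\|y\|^2\le\lambda-1$ and $|\zeta|\le1/\lambda$. Gaussian tail bounds show that it is irregular with probability at most $2^{-a'\lambda}$, for an absolute constant $a'>0$. A regular sample has $\|v\|\le1$ and

$$|\sin^2(\pi\tau)-\chi|\le10/\lambda^2 .$$

Let $q$ be the Taylor polynomial of degree $40m$ of $\sin(\pi\tau)$. For $|\tau|\le2m$, its error is at most $(2\pi e/40)^{40m}\le2^{-40m}$. Define

$$\psi(\tau)=q(\tau)^2+\Bigl(\frac{\tau}{2m}\Bigr)^{2m}+\frac1\lambda .$$

For large $\lambda$, every regular sample satisfies

$$\psi(\tau)\ge\chi+\frac1{2\lambda},\qquad\text{and}\qquad \psi(\tau)\le\chi+\frac{3}{2\lambda}\ \text{ if }|\tau|\le m. \tag{4}$$

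The lower bound uses the first term of $\psi$ when $|\tau|\le2m$, and the second term otherwise. Moreover,

$$\Pr[|\tau|>m]\le2e^{-\pi(m-1)^2/(4\lambda)}.$$

Even after conditioning on regularity, this probability is at most $e^{-\sigma^2\lambda/2}$.

We now make $\psi$ affine. For each multi-index $I$ with $|I|\le80m$, define the feature $\phi_I(v)=\sqrt{|I|!/I!}\;v^I$. By the multinomial theorem,

$$\sum_{|I|=j}\phi_I(v)^2=\|v\|^{2j},\qquad \tau^j=\sum_{|I|=j}\phi_I(w')\,\phi_I(v).$$

So the features of a regular sample lie in $[-1,1]$, and $\psi(\tau)$ is a linear combination of them.

The coefficient of $\tau^j$ in $q^2$ is at most $(2\pi)^j/j!$ in absolute value. Each feature therefore has a coefficient of absolute value at most

$$\max_{j\le80m}\frac{(6\pi\lambda)^j}{j!}+\Bigl(\frac{3\lambda}{2m}\Bigr)^{2m}+1=2^{O(\sigma\log(1/\sigma))\lambda}.$$

The number of features, $\binom{\lambda+1+80m}{80m}$, obeys a bound of the same form.

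Let $u$ list all the features, clipped to $[-1,1]$ and written in binary to accuracy $2^{-\lambda}$. Let $p(u)$ be the same linear combination of these rounded features. It is an affine function of the bits of $u$. For small enough $\sigma$, both the length of $u$ and $\|p\|_1$ are at most $s$, and we pad $u$ to length $s$. On regular samples,

$$|p(u)-\psi(\tau)|\le s2^{-\lambda}\le1/(2\lambda).$$

Let $D_\chi$ be the distribution of $u$ for label $\chi$, conditioned on regularity. By (4) and $H=o(\lambda)$, the function $p$ is an $(H,\kappa)$-separator with $\kappa=1-e^{-\sigma^2\lambda/2}$. Since $b^H=2^{o(\lambda)}$, all the conditions of Theorem 2 hold, for every secret $w$.

Given an unknown source, form strings $u$ of either label as above, and run the algorithm of Theorem 2. Estimate the advantage of its output on $s^7$ fresh strings of each label, and accept if the estimate is at least $1/(8s^3)$. This test has size at most $s^{c'}$, for a constant $c'$ independent of $\eta$ and $\sigma$. Choose $\eta$ so that $c'\eta<\min(a,a')$, where $a$ is the hardness exponent of CLWE.

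For a CLWE source, all samples used are regular with probability $1-o(1)$, so the test accepts with probability at least $1/2-o(1)$. For a null source, the two labels give identical distributions, so it accepts with probability $o(1)$. This contradicts exponential hardness. □

Theorems 1 and 3 together give the threshold.

**Corollary 4** *Assume that one-way functions exist and CLWE is exponentially hard. For every nondecreasing $\Gamma\ge1$, the following are equivalent.*

1. *Polytopes with margin $\Gamma(S)$ are polynomially learnable from cautious teachers.*
2. *They are polynomially learnable from unreliable teachers.*
3. *$\Gamma(S)=\Omega(\log S)$.* □

## 5 General comparisons

### 5.1 Learning with and without queries

In the model of Blum et al. [6], the margin equals the radius of the band. For this and every other constant margin, no lattice assumption is needed to show that queries do not help.

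**Theorem 5** *Assume that one-way functions exist, and let $\Gamma\ge1$ be a constant. Polytopes with margin $\Gamma$ are polynomially learnable from cautious teachers if and only if all instances, with no margin requirement, are polynomially learnable from random examples alone.*

**Proof** A learner that makes no queries works with any teacher. For the converse, take an instance of size $S_0$ in which both labels occur.

Some inequality $w\cdot x\le w_0$ of the target is violated by at least a $1/S_0$ fraction of the negative examples. The integer $t=w\cdot x$ takes at most $3S_0^3$ values. Hence some value $t_0>w_0$ has probability at least $\kappa=1/(3S_0^4)$ among negative examples. Likewise, some value $t_1\le w_0$ has probability at least $\kappa$ among positive examples. Put

$$p=\frac{(t-t_0)^2}{(t_1-t_0)^2}+(t-t_0)^2(t-t_1)^2 .$$

This equals 0 at $t_0$, equals 1 at $t_1$, and is at least 1 at every other integer. No positive example has $t=t_0$.

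Write the numbers $x_i+S_0$ in binary, and let $u$ list all products of at most four of these bits. Then $p$ is affine in $u$, and both the length of $u$ and $\|p\|_1$ are $S_0^{O(1)}$.

Take the constant $H=4000\lceil\Gamma\rceil$, and let $s$ be a sufficiently large fixed power of $S_0$. After padding $u$, the function $p$ is an $(H,\kappa)$-separator, and the conditions of Theorem 2 hold. We obtain a circuit of advantage $1/\mathrm{poly}(S_0)$ in polynomial time without queries. Lemma 1 finishes the proof. □

**Remark:** A polynomial learner at constant margin would therefore learn DNF formulas from random examples, since the complement of a DNF formula is a polytope with small coefficients. It would also learn the intersections of low-weight halfspaces that Klivans and Sherstov [12] proved hard from polynomial lattice assumptions.

### 5.2 Wrong answers and missing answers

Sloan and Turán [19] also compared the cost of lies with the cost of ignorance. For polytopes, Corollary 4 says that the two require the same order of margin.

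The difficulty comes from small variations in where the teacher's ignorance begins. If the band had exactly constant width, the answers 1 would describe the interior of a slightly smaller polytope exactly. A variation of one percent already gives the full lower bound. Replacing 1000 and 4000 by larger constants in the proof of Theorem 2 gives the same result for any fixed positive variation.

## 6 Open problems

Our lower bounds exclude polynomial time, but they leave the running time below the threshold undetermined. At margin $\sqrt{\log S}$, for example, Theorem 1 gives time $\exp(2^{O(\sqrt{\log S})})$. Is there a quasi-polynomial algorithm?

The exact threshold uses an exponential hardness assumption. It would be useful to derive it from polynomial hardness. By Theorem 2, this amounts to finding suitable separators with $\kappa$ very close to 1.

Finally, our hard distributions are built from signatures. We do not know which natural conditions on the distribution let the sieve stop after a constant number of rounds.
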